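# Setback-based Value Iteration

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a deterministic rule for ordering Bellman backups, Windowed Value Iteration (WVI). Its cost depends on how long an optimal agent can be set back, rather than on how long it must travel. Suppose that after $K$ optimal steps the agent is, with high probability, permanently in states of higher value than the one it started from. On an MDP with $n$ states and values in a range of width $U$, WVI then reaches precision $\varepsilon$ with $O(\min\{L,\ K\log(nU/\varepsilon)\})$ backups per state, where $L=\lceil\log_\gamma(\varepsilon/U)\rceil$. This strengthens the $O(L)$ guarantee of Zang, Irani and Isbell for Reverse Value Iteration (RVI). It also extends the guarantee of Dijkstra-like methods from $K=1$ to every $K$, at the price of one logarithm. The algorithm is not told $K$, rewards may have any sign, and discounting is optional. On a noisy corridor WVI uses $O(n\log^2n)$ backups, while RVI and all sweeping orders need $\Omega(n^2)$. On every instance in a class of reversible chains, no ordering improves on its per-state bound by more than logarithmic factors.

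## 1. INTRODUCTION

Value iteration solves a Markov decision process (MDP) by repeatedly *backing up* a state, that is, recomputing its value from those of its children. Much of this work is wasted, because a value computed from inaccurate children must be computed again later. A good ordering of backups avoids the waste.

Zang, Irani and Isbell [21] proposed RVI, which orders backups by the number of steps to a terminal state. Their main theorem says that RVI finishes after about $\log_\gamma(\varepsilon/R_{\max})$ horizons, each of which may back up every state. This is also the bound for ordinary value iteration. Their experiments show large savings in deterministic worlds, which shrink as randomness is added.

Randomness is an obstacle because it creates cycles. An agent that slips backwards makes a good state depend on a worse one, so no ordering puts all children before their parents. Often, however, the agent recovers within a few steps, even when its whole journey is very long.

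We prove that the recovery time is all that has to be paid for. The path length in the theorem of [21] can be replaced, up to a logarithm, by a *setback length* $K_\varepsilon$ (Theorem 2). The setback length is defined for every discounted MDP. The underlying probabilities involve only the transitions of one optimal policy and the *order* of the optimal values. The gain necessarily depends on the instance: some problems have setbacks as long as the horizon, and Theorem 4 shows that ordering alone cannot always help.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 describes WVI, and Sections 5 and 6 establish its convergence and cost. Section 7 examines when setbacks are short and how far the bound is from optimal. Section 8 compares methods on a test domain.

## 2. RELATED WORK

Prioritized sweeping [18], partitioned solvers [20] and backward traversals [21], [5] choose backups heuristically; see [9] for their convergence. McMahan and Gordon [14] give solvers that reduce to Dijkstra's algorithm on deterministic problems. To our knowledge, none of these has a horizon-free bound on the number of backups when optimal trajectories contain cycles.

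One backup per state suffices in two known cases. The first is an acyclic transition graph, which topological value iteration exploits by treating strongly connected components in order [6]. The second is the existence of a *consistently improving* optimal policy, every transition of which leads to a strictly better state. Bertsekas [3] showed that a Dijkstra-like method is then exact, and [19], [7] give checkable sufficient conditions. Both cases have $K_\varepsilon=1$, and a small probability of slipping destroys both.

The closest work beyond these cases concerns discretized eikonal equations. Mirebeau and Mansour [16] solve non-causal schemes in $O(n\log^2(n/\varepsilon))$ operations, using a narrow band whose width is tuned to the scheme and the metric. Mirebeau and Mouheb [17] adapt the width during the run. Their analysis relies on a contraction property of the scheme in exponential (Kružkov) coordinates. We share with them the idea of iterating inside a moving band of values. Our theorem requires no such contraction and places no condition on the size of rewards or value differences. Within a strongly connected component it also places no condition on suboptimal actions.

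Solvers for arbitrary discounted MDPs are surveyed in [8]. The sampling methods there depend polynomially on $1/(1-\gamma)$ [10], [11], and the interior point methods take time superquadratic in $n$ [4]. WVI is nearly linear in the size of the model whenever $K_\varepsilon$ is polylogarithmic, at any discount. The same holds for turn-based stochastic games, for which general polynomial-time algorithms have appeared only recently (see [2]).

Several of our ingredients have precedents. Bands of values occur in $\Delta$-stepping [15], geometrically widening buckets in radix heaps [1], and priorities based on relative improvement in [14]. We take the treatment of components from [6]. The ruler-like sequence of windows, and the halving argument of Lemma 2, are adapted from the succinct tree coding of Jurdziński and Lazić [12].

## 3. PROBLEM STATEMENT AND NOTATION

Let $S$ be the set of $n$ non-terminal states, and merge all terminal states into one state $\bot$. There are finitely many actions. Action $a$ in state $s$ has expected reward $r(s,a)\in\mathbb R$ and leads to $s'$ with probability $P^a_{ss'}$. The discount satisfies $0<\gamma\le1$. For a table $V:S\to\mathbb R$, always extended by $V(\bot)=0$, put

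$$TV(s)=\max_a\Big(r(s,a)+\gamma\sum_{s'\in S}P^a_{ss'}V(s')\Big).$$

The operator $T$ is monotone. A *backup* of $s$ is the assignment $V(s)\leftarrow TV(s)$. Evaluations of $TV(s)$ that are not stored are counted in Section 6.

The optimal value function satisfies $V^*=TV^*$. Fix any policy $\pi$ attaining the maximum in this equation. An *optimal trajectory* $X_0,X_1,\dots$ moves from $s$ to $s'\in S$ with probability $Q(s,s')=\gamma P^{\pi(s)}_{ss'}$, and to $\bot$ with the remaining probability. Discounting is thus treated as termination. When $\gamma=1$ we assume, as holds in stochastic shortest path problems, that $V^*$ is finite, that $V^*=TV^*$, and that these trajectories terminate with probability one. For every table $V$,

$$V^*(s)-TV(s)\le\sum_{s'\in S}Q(s,s')\big(V^*(s')-V(s')\big).\tag{1}$$

We are given bounds $V_{\min}\le V^*\le V_{\min}+U$ on $S$ and a precision $0<\varepsilon<U$. Put $L=\lceil\log_\gamma(\varepsilon/U)\rceil$, with $L=\infty$ if $\gamma=1$. In the setting of [21] one can take $V_{\min}=0$ and $U=R_{\max}/(1-\gamma)$. Then $L\le2\lceil\log_\gamma(\varepsilon/R_{\max})\rceil$ whenever $\varepsilon\le(1-\gamma)R_{\max}$.

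State $s$ is a *parent* of its *child* $s'$ if $P^a_{ss'}>0$ for some $a$. A *component* is a strongly connected component of the resulting graph on $S$.

DEFINITION. A *setback* on a path $x_0,x_1,\dots$ is a pair of indices $l<i$ such that $x_l$ and $x_i$ lie in the same component and $V^*(x_i)\le V^*(x_l)$. Its length is $i-l$. Let

$$\beta(K)=\max_{s\in S}\ \Pr\big[(0,i)\text{ is a setback for some }i\ge K\ \big|\ X_0=s\big].$$

The *setback length* $K_\varepsilon$ is the least integer $K\ge1$ with

$$\beta(K)\le\frac{\varepsilon}{4nKU}.$$

It is finite, since the probability of surviving $K$ steps decays geometrically. The algorithm does not use $\pi$, so our bounds hold for the most favorable choice of it. We write $z_+=\max\{z,0\}$.

## 4. WINDOWED VALUE ITERATION (WVI)

Think of a long corridor in which the agent usually steps toward the exit and sometimes slips back. Each state depends noticeably on only a few of the states behind it. It is therefore enough to back up a short stretch several times and then slide the stretch away from the exit.

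In a general MDP the stretch becomes a window of values, and two difficulties arise. The right width is unknown and may vary greatly from place to place. Moreover, we cannot tell which states belong in a window before we know their values.

For the first difficulty we interleave windows of all widths, like the marks on a ruler. Put

$$m=\lceil\log_2(8nU/\varepsilon)\rceil,\qquad g=2U/2^m\le\varepsilon/(4n).$$

For $1\le j<2^m$, let $\ell(j)$ be the largest power of two dividing $j$. Window $j$ is

$$I_j=[c_j-w_j,\ c_j+w_j],\qquad c_j=V_{\min}-U+jg,\qquad w_j=\ell(j)\,g.$$

There are $m$ different radii. The widest window is $I_{2^{m-1}}=[V_{\min}-U,\ V_{\min}+U]$.

For the second difficulty we let a state below the window be backed up only when this closes a fixed fraction of its distance to the window. A state above the window is left alone.

**Algorithm 1** Pass($k$)

1. **for** each component $C$, taken after all other components reachable from it, **do**
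2. &emsp;**for** $j=2^m-1$ down to $1$ **do**
3. &emsp;&emsp;**repeat** $k$ times (each repetition is a *round*)
4. &emsp;&emsp;&emsp;**for** each $s\in C$, in a fixed order, **do**
5. &emsp;&emsp;&emsp;&emsp;**if** $V(s)<c_j+w_j$ **and** $TV(s)-V(s)>\frac1{4k}\big(c_j-w_j-V(s)\big)_+$ **then** $V(s)\leftarrow TV(s)$

There are many rounds, but Section 6 shows how to jump directly from one backup to the next.

The full algorithm finds a suitable $k$ by doubling. It also performs ordinary sweeps, whose only purpose is to retain the $O(L)$ guarantee.

**Algorithm 2** Windowed Value Iteration

1. Set $V(s)=V_{\min}$ for all $s\in S$.
2. **for** $k=1,2,4,\dots$ **do**
3. &emsp;**repeat** $km$ times
4. &emsp;&emsp;sweep through $S$, backing up each $s$ with $TV(s)>V(s)$
5. &emsp;&emsp;**if** $TV\le V+\varepsilon$ **then return** $V$
6. &emsp;run Pass($k$)
7. &emsp;**if** $TV\le V+\varepsilon$ **then return** $V$

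## 5. CONVERGENCE PROPERTIES OF WVI

We first show that a single pass with $k\ge K_\varepsilon$ solves the problem. We then show that a pass is cheap on every MDP.

### 5.1 Convergence Guarantee

LEMMA 1. *The table never decreases, and $V_{\min}\le V\le V^*$ on $S$ at all times.*

PROOF. A backup is made only when it raises the value. If $V\le V^*$, then $TV\le TV^*=V^*$. □

The next lemma says that a nearly sorted sequence can be threaded through the windows in order.

LEMMA 2. *Let $y_0,\dots,y_p$ lie in $[V_{\min}-U,V_{\min}+U]$, and suppose $y_i>y_l+2g$ whenever $i\ge l+K$. Then there are indices $j_0\le\dots\le j_p$ with $y_i\in I_{j_i}$, and no index is used more than $K$ times.*

PROOF. We show by induction on $\ell=\ell(j)$ that if all terms lie in $I_j$, then the indices can be chosen strictly between $j-\ell$ and $j+\ell$. The lemma is the case $j=2^{m-1}$.

Base case: if $\ell=1$, then $I_j$ has length $2g$. There are thus at most $K$ terms, and we assign them all to $j$.

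Inductive case: the lower and upper halves of $I_j$ are $I_{j-\ell/2}$ and $I_{j+\ell/2}$. Let $q$ be the first position with $y_q>c_j$, or $q=p+1$ if there is none. The terms before position $q$ lie in the lower half, and receive indices in $(j-\ell,j)$ by induction. The terms in positions $q,\dots,q+K-1$, as far as they exist, receive index $j$. All later terms exceed $y_q$. They therefore lie in the upper half, and receive indices in $(j,j+\ell)$ by induction. □

Fix $K\le k$ and one execution of Pass($k$). Number its rounds $1,2,\dots$ in order of execution. Let $V^{(t)}$ be the table after round $t$, and $V^{(0)}$ the table at the start.

Call a path in the graph on $S$ *clean* if it has no setback of length $K$ or more. Two visits to the same state form a setback. A clean path therefore visits each state at most $K$ times, and has at most $nK$ terms.

LEMMA 3. *Let $\delta\ge2g/K$ and $nK\delta\le U$. For a clean path $x_0,\dots,x_p$ put*

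$$y_i=V^*(x_i)-(nK-i)\delta.$$

*Say that a round fits step $i$ if it treats the component of $x_i$ and its window contains $y_i$. Let $t_0$ be the last round that fits step $0$, and let $t_i$ be the last round before $t_{i-1}$ that fits step $i$. Then $t_0,\dots,t_p$ all exist, and $t_i$ is determined by $x_0,\dots,x_i$.*

PROOF. All the $y_i$ lie in $[V_{\min}-U,V_{\min}+U]$. Split the path into maximal segments lying in one component. These components are distinct, and the pass treats those of later segments earlier.

Within a segment, $i\ge l+K$ implies $V^*(x_i)>V^*(x_l)$, and hence $y_i>y_l+K\delta\ge y_l+2g$. So Lemma 2 applies to each segment. Windows of larger index are treated earlier, and each has $k\ge K$ rounds. We obtain rounds $u_0>u_1>\dots>u_p$ such that $u_i$ fits step $i$.

By induction $t_i$ exists and $t_i\ge u_i$, because $u_i<u_{i-1}\le t_{i-1}$. The last assertion is immediate from the definition. □

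The following lemma is the main step. Skipped backups can multiply the error by a constant every $k$ steps, which would be ruinous over a long trajectory. We prevent this by aiming slightly below $V^*$. The allowance $\delta$ per step pays for each possible long setback close to where it begins.

LEMMA 4. *Let $k\ge K$. If $V^*-V\le e$ before Pass($k$), then afterwards*

$$V^*-V\le2nK\beta(K)\,e+2ng.$$

PROOF. Write $\beta=\beta(K)$, $\eta=1/(4k)$ and $\delta=2\beta e+2g/K$. We must show that the final error is at most $nK\delta$. By Lemma 1 we may assume $nK\delta\le U$.

Run an optimal trajectory from an arbitrary state $X_0=s$, and let $\mathcal F_i$ denote its history up to step $i$. Let $\tau$ be the first $i$ for which $X_i=\bot$ or $X_0,\dots,X_i$ is not clean. This is a stopping time, and $1\le\tau\le nK$. For $i<\tau$ take $t_i$ from Lemma 3, and put $t_\tau=0$. For $i\le\tau$ define

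$$Y_i=V^*(X_i)-(nK-i)\delta,\qquad Z_i=Y_i-V^{(t_i)}(X_i).$$

The tables $V^{(t)}$ are deterministic, so these quantities are determined by $\mathcal F_i$. It suffices to prove $Z_0\le0$, since the final table is at least $V^{(t_0)}$.

*One step.* Suppose $i<\tau$ and $Z_i>0$. Write $x=X_i$ and $t=t_i$, and let $I_j$ be the window of round $t$. Since $V^{(t)}(x)<Y_i\le c_j+w_j$, the first condition in line 5 of Algorithm 1 held when $x$ had its turn. The table at that moment was at least $V^{(t-1)}$.

If $x$ was backed up, then $TV^{(t-1)}(x)-V^{(t)}(x)\le0$. If it was not, the second condition failed, and

$$TV^{(t-1)}(x)-V^{(t)}(x)\le\eta\big(c_j-w_j-V^{(t)}(x)\big)_+\le\eta Z_i,$$

because $c_j-w_j\le Y_i$. In both cases $(1-\eta)Z_i\le Y_i-TV^{(t-1)}(x)$. Now apply (1), and then use $t_{i+1}\le t-1$ together with Lemma 1:

$$(1-\eta)Z_i\le\mathbb E\big[Y_{i+1}-V^{(t-1)}(X_{i+1})\mid\mathcal F_i\big]-\delta\le\mathbb E[Z_{i+1}\mid\mathcal F_i]-\delta.\tag{2}$$

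*A potential.* Let $B_l$ be the event that $(l,i)$ is a setback for some $i\ge l+K$. By the Markov property, $\Pr[B_l\mid\mathcal F_l]\le\beta$. Define

$$\Phi_i=e\sum_{l=0}^{i-1}(1-\eta)^{\,i-l-2K}\,\Pr[B_l\mid\mathcal F_i].$$

Then $\Phi_0=0$ and $\Phi_i\ge0$. Since $(1-\eta)^{2K-1}\ge1-2K\eta\ge1/2$, the tower property gives

$$\mathbb E[\Phi_{i+1}\mid\mathcal F_i]=(1-\eta)\Phi_i+e\,(1-\eta)^{1-2K}\Pr[B_i\mid\mathcal F_i]\le(1-\eta)\Phi_i+\delta.\tag{3}$$

*The last step.* We claim that $Z_\tau\le\Phi_\tau$. If $X_\tau=\bot$, then $Z_\tau=-(nK-\tau)\delta\le0$.

Otherwise $Z_\tau\le e$, and there is a setback $(l,\tau)$ with $l\le\tau-K$. Choose the largest such $l$. Suppose $\tau-l\ge2K$. Then $X_{l+K}$ lies in the same component as $X_l$ and $X_\tau$. The path up to step $\tau-1$ is clean, so $V^*(X_{l+K})>V^*(X_l)\ge V^*(X_\tau)$. Thus $(l+K,\tau)$ is a setback of length at least $K$, contrary to the choice of $l$.

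Hence $\tau-l<2K$. Also $\Pr[B_l\mid\mathcal F_\tau]=1$. The term of $\Phi_\tau$ with this $l$ is therefore at least $e$, which proves the claim.

*Induction.* We show that $Z_i\le\Phi_i$ on the event $\{i\le\tau\}$, by downward induction from $i=nK$. The case $i=\tau$ has just been treated, and it covers $i=nK$. If $i<\tau$ and $Z_i\le0$, there is nothing to prove. If $i<\tau$ and $Z_i>0$, then (2), the inductive hypothesis and (3) give

$$(1-\eta)Z_i\le\mathbb E[\Phi_{i+1}\mid\mathcal F_i]-\delta\le(1-\eta)\Phi_i.$$

At $i=0$ we obtain $Z_0\le0$. □

THEOREM 1. *After Pass($k$) with any $k\ge K_\varepsilon$, we have $0\le V^*-V\le\varepsilon$. WVI terminates no later than the end of its first such pass. The table it returns satisfies $0\le V^*-V\le\varepsilon H$, where $H$ is the largest expected length of an optimal trajectory. If $\gamma<1$, then $H\le1/(1-\gamma)$.*

PROOF. Apply Lemma 4 with $K=K_\varepsilon$ and $e=U$. Each of its two terms is at most $\varepsilon/2$. Then $TV\le V^*\le V+\varepsilon$, so the stopping test succeeds.

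Whenever the test succeeds, (1) gives $V^*-V\le\varepsilon+Q(V^*-V)$. Iterating, we get $V^*-V\le\varepsilon\sum_{i\ge0}Q^i\mathbf 1\le\varepsilon H$. □

### 5.2 Convergence Speed

LEMMA 5. *On any MDP, Pass($k$) backs up each state at most $8km$ times.*

PROOF. Fix $s$. Call a backup of $s$ in window $j$ *near* if $V(s)\ge c_j-2w_j$ just before it, and *far* otherwise.

The windows of a given radius $w$ have centers $2w$ apart, and they are visited in decreasing order. Suppose the first near backup at this radius occurs at center $c$. From then on $V(s)\ge c-2w$. A later backup at radius $w$ and center $c'$ requires $c'+w>V(s)$, so $c'\in\{c,\ c-2w\}$. There are thus at most $2k$ near backups per radius, and $2km$ in all.

For far backups, consider the distance $D=c_j-V(s)$ to the current center. It starts below $U=2^{m-1}g$ and never increases. At a far backup we have $D>2w_j\ge2g$, and $V(s)$ rises by more than $(D-w_j)/(4k)>D/(8k)$. If there are $f\ge1$ far backups, then

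$$2g<2^{m-1}g\,\big(1-\tfrac1{8k}\big)^{f-1}.$$

Hence $f<1+8k(m-2)\ln2\le6km$. □

THEOREM 2 (main theorem). *WVI terminates after backing up each state at most*

$$b=\min\Big\{19L,\ \ 36\,K_\varepsilon\big\lceil\log_2(8nU/\varepsilon)\big\rceil\Big\}$$

*times.*

PROOF. By Lemma 5, the stage of Algorithm 2 with parameter $k$ costs at most $9km$ backups per state. By Theorem 1, the last stage has $k<2K_\varepsilon$. The parameters therefore sum to less than $4K_\varepsilon$, which gives the second bound.

Now let $\gamma<1$. A sweep turns $V$ into a table that is at least $TV$. By (1) it multiplies the largest error by at most $\gamma$. The first stage with $km\ge L$, if it is reached, therefore stops within $L$ sweeps. The earlier stages have $km<L$ and cost less than $18L$ in total. □

## 6. COMPLEXITY

Let $N$ be the size of the model, meaning the number of state-action pairs plus the number of nonzero transition probabilities. Arithmetic operations, including rounding, have unit cost.

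THEOREM 3. *WVI can be implemented in $O(N)$ space and*

$$O(Nbm)=O\big(NK_\varepsilon m^2\big)$$

*time. If $T$ is available only through an oracle for single entries $TV(s)$, together with the graph, then a state with $d$ children is evaluated at most $1+db$ times.*

PROOF. Components are found in linear time. Store $TV(s)$ for every state, and also the value of every state-action pair. A backup of $s'$ changes one term for each nonzero $P^a_{ss'}$. These values only rise, so each change updates the stored maximum in constant time. With an oracle, we instead re-evaluate the parents of $s'$. This gives the bound on evaluations.

It remains to skip idle turns. State $s$ passes the test in window $j$ exactly when $TV(s)>V(s)$ and $I_j$ meets the open interval

$$\Big(V(s),\ \ V(s)+4k\big(TV(s)-V(s)\big)\Big).$$

The windows of each radius tile the range, so the next window meeting this interval can be found in $O(m)$ time.

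Keep the states of the current component in a priority queue. The key of $s$ is the first future turn (window, round, position in the round) at which $s$ would pass the test if nothing else changed. The earliest key identifies the next backup. After that backup, only the keys of the state and its parents need recomputing. Each recomputation costs $O(m+\log n)=O(m)$, so all backups together cost $O(Nbm)$.

The count in Theorem 2 also bounds the number of sweeps, and hence of passes, by $b$. Sweeps, stopping tests and queue initializations therefore fit in the same bound. □

The experiments in [21] count every evaluation as a backup. On models with a bounded number of children per state, such as gridworlds, Theorem 2 holds for that count too, up to a constant factor.

## 7. ANALYSIS

### 7.1 When setbacks are short

The classical analysis contracts a constant error by $\gamma$. WVI benefits from any weighting of the states that is monotone in their value, without having to know the weighting.

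LEMMA 6. *Let $f$ be a positive nonincreasing function and let $0<\rho<1$. Suppose that for all $s\in S$,*

$$\sum_{s'\in S}Q(s,s')f(V^*(s'))\le\rho f(V^*(s)).$$

*Then $\beta(K)\le\rho^K$, and*

$$K_\varepsilon\le\Big\lceil\frac2{1-\rho}\ln\frac{4nU}{(1-\rho)\varepsilon}\Big\rceil.$$

PROOF. The process $\rho^{-i}f(V^*(X_i))$, set to zero at $\bot$, is a nonnegative supermartingale. If $(0,i)$ is a setback with $i\ge K$, the process is then at least $\rho^{-K}$ times its initial value. By the maximal inequality this has probability at most $\rho^K$. The bound on $K_\varepsilon$ follows from $K\rho^{K/2}\le1/(1-\rho)$. □

The choice $f\equiv1$ gives $\rho=\gamma$. Two classes of problems admit much better choices.

**Layered progress.** Suppose the value axis can be cut into intervals, numbered from the top, with the following property. An optimal step terminates or enters a higher interval with probability at least $2/3$, and it never falls by more than one interval. Take $f=2^{i/2}$ on interval $i$. Then Lemma 6 holds with

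$$\rho=\tfrac23\,2^{-1/2}+\tfrac13\,2^{1/2}=\tfrac{2\sqrt2}3<1,$$

so WVI uses $O(m^2)$ backups per state. The intervals are unknown to the algorithm. Their widths and populations, the rewards, and the other actions are all unrestricted.

**Minimum-time problems.** Suppose every step has reward $-1$ and the goal $\bot$ is reachable from every state. Let $\kappa\ge1$. Suppose that whenever $P^{\pi(s)}_{ss'}>0$, an agent at either of $s,s'$ can reach the other, or the goal, in at most $\kappa$ expected steps. Then Lemma 6 holds with $\rho=1-1/(16\kappa^2)$, for every $\gamma$.

To see this, put $\alpha=\ln(1/\gamma)$. If $\alpha>1/(8\kappa^2)$, take $f\equiv1$. Otherwise let $W=-V^*$ when $\gamma=1$, and $W=\log_\gamma\big(1+(1-\gamma)V^*\big)$ when $\gamma<1$. In the latter case $\gamma^{W(s)}$ is the largest attainable value of $\mathbb E\gamma^{\text{time to goal}}$.

Let $D$ be the change in $W$ over one undiscounted step of $\pi$. The hypothesis gives $|D|\le\kappa$, by Jensen's inequality when $\gamma<1$. The Bellman equation reads $\mathbb ED=-1$ when $\gamma=1$, and $\mathbb E\exp(-\alpha(1+D))=1$ otherwise. Since $\exp(x)\le1+x+x^2$ for $|x|\le1$, in both cases $\mathbb E(1+D)\le4\alpha\kappa^2\le1/2$. With $\lambda=1/(4\kappa^2)$ we get

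$$\mathbb E\exp(\lambda D)\le1-\lambda/2+\lambda^2\kappa^2=\rho.$$

Thus $\exp(\lambda W)$ is a suitable weight.

For example, take any connected undirected maze in which the intended move succeeds with probability $p>1/2$ and otherwise the agent slips to some neighbor. The distance to any chosen cell can be made to fall by $2p-1$ per step in expectation, so $\kappa=1/(2p-1)$ works. This class has a single length scale and is the one nearest to [16], [17].

**Games.** Theorem 2 also holds for discounted zero-sum stochastic games, with $T$ the Shapley operator. Fix an optimal stationary strategy of the maximizer, and let $\beta(K)$ be the worst case over all history-dependent strategies of the minimizer. For each $s$ and $V$, inequality (1) holds for the transition probabilities given by the minimizer's best reply to that fixed strategy under $V$. In Lemma 4, let the minimizer use this reply for $V^{(t_i-1)}$ at each step $i<\tau$. This is a legal strategy, because $t_i$ is determined by the history. We still have $\Pr[B_l\mid\mathcal F_l]\le\beta$, and the rest of the proof is unchanged. For turn-based games Theorem 3 also carries over, with a heap of actions at each minimizing state.

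### 7.2 What any ordering must pay

For a class of policy evaluation problems, our bound is nearly optimal on each individual instance.

Suppose there is one action per state, and that $\mu(s)Q(s,s')=\mu(s')Q(s',s)$ for some positive weights $\mu$. Let $\rho<1$ be the spectral radius of $Q$, and put

$$t_{\rm rel}=\frac1{1-\rho},\qquad\Gamma=\max_s\frac{\mu\{x\in S:V^*(x)\le V^*(s)\}}{\mu(s)}.$$

THEOREM 4. *Any sequence of backups that takes a table with $V^*-V\ge2\varepsilon$ on $S$ to one with $V^*-V\le\varepsilon$ backs up some state at least $t_{\rm rel}/64$ times. On the other hand,*

$$K_\varepsilon=O\big(t_{\rm rel}\log(2t_{\rm rel}\Gamma nU/\varepsilon)\big).$$

PROOF. Norms and inner products are weighted by $\mu$, so $Q$ is self-adjoint with norm $\rho$. For $A\subseteq S$,

$$\Pr[X_i\in A\mid X_0=s]=\frac{\langle\mathbf 1_s,Q^i\mathbf 1_A\rangle}{\mu(s)}\le\rho^i\sqrt{\mu(A)/\mu(s)}.$$

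Summing over $i\ge K$ gives $\beta(K)\le t_{\rm rel}\sqrt\Gamma\,\rho^K$, and the bound on $K_\varepsilon$ follows.

For the lower bound, define

$$\mathcal E(f)=\langle f,(I-Q)f\rangle=\tfrac12\sum_{s,s'\in S}\mu(s)Q(s,s')\big(f(s)-f(s')\big)^2+\sum_{s\in S}\mu(s)Q(s,\bot)f(s)^2.$$

A backup of $s$ acts on an error vector $f$ by $f(s)\leftarrow Qf(s)$. The whole sequence therefore acts as a linear, order-preserving map $M$, and the hypothesis gives $M\mathbf 1\le1/2$.

Suppose each state is backed up at most $q$ times. A backup that changes $f(s)$ by $z$ lowers $\mathcal E(f)$ by $\mu(s)(1+Q(s,s))z^2\ge\mu(s)z^2$. Applying Cauchy–Schwarz at each state gives $\|f-Mf\|^2\le q\,\mathcal E(f)$. If $0\le f\le c$, then $Mf\le c/2$, and so

$$\tfrac14c^2\,\mu\{f=c\}\le q\,\mathcal E(f).\tag{4}$$

We finish with Maz'ya's truncation argument [13]. Let $\varphi\ge0$ be an eigenvector of $Q$ for $\rho$. For $i\in\mathbb Z$ put $f_i=\min\{(\varphi-2^i)_+,\,2^i\}$. These are nonnegative, nondecreasing functions of $\varphi$ that sum to $\varphi$. Hence

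$$\sum_i\mathcal E(f_i)\le\mathcal E(\varphi)=\|\varphi\|^2/t_{\rm rel}.$$

If $\varphi(s)>0$, the largest $i$ with $f_i(s)=2^i$ satisfies $2^i>\varphi(s)/4$. Summing (4) over $i$, with $f=f_i$ and $c=2^i$, yields $\|\varphi\|^2/64\le q\|\varphi\|^2/t_{\rm rel}$. □

By Theorem 1 and Lemma 5, Pass($K_\varepsilon$) reaches error $\varepsilon$ with at most $8mK_\varepsilon$ backups per state. Measured by the largest count at any state, this is within a factor $O(\log^2(2t_{\rm rel}\Gamma nU/\varepsilon))$ of the best ordering, even one chosen with full knowledge of the solution.

The class includes every undiscounted corridor with the goal at one end, negative rewards, and arbitrary positive probabilities of moving to the adjacent cells. There the set $A$ of states no better than $s$ can be left only from $s$. So $\mu(A)/t_{\rm rel}\le\mathcal E(\mathbf 1_A)\le\mu(s)$, and $\Gamma\le t_{\rm rel}$.

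## 8. COMPARISON TO OTHER METHODS

We report no measurements. Instead we analyze one small test domain that satisfies the assumptions of [21].

The states are $1,\dots,n$, where $n$ is a large multiple of $18$, and state $0$ is terminal. From $i<n$ the agent moves to $i-1$ with probability $2/3$ and slips to $i+1$ with probability $1/3$. From $n$ it moves to $n-1$. Every transition pays $1$, except that entering state $0$ pays $n+1$. Let $\gamma=1-1/n$ and $\varepsilon=1/(2n)$. All methods start from $V=0$.

THEOREM 5. *On this domain WVI uses $O(n\log^2n)$ backups and evaluations. RVI, as listed in Algorithm 1 of [21], uses $\Omega(n^2)$ backups. So does any method that reaches $TV\le V+\varepsilon$ by complete sweeps, even if it chooses a new order for each sweep.*

PROOF. *WVI.* If $\sigma$ is the time to reach state $0$, then $V^*(i)=n+\mathbb E_i\gamma^{\sigma-1}$. This is strictly decreasing in $i$, and we may take $V_{\min}=0$ and $U=n+1$. The domain has layered progress with one state per interval, so $K_\varepsilon=O(\log n)$. Theorems 2 and 3 give the claim.

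For the lower bounds we use the undiscounted walk. We also use the fact that, for large $n$, a binomial variable with $n/3$ trials and success probability $1/3$ is at least $n/18$ with probability at least $1/2$.

*RVI.* RVI starts with state $1$ in horizon $1$. It backs up a state in horizon $h+1$ exactly when one of its children changed by more than $\varepsilon$ in horizon $h$. Let $\Delta(i,h)\ge0$ be the change of $V(i)$ in horizon $h$. State $i$ can appear only in horizons $i,i+2,i+4,\dots$, and $\Delta(i,i)\ge1$ by induction on $i$. For $1<i<n$ and $h\in\{i+2,i+4,\dots\}$,

$$\Delta(i,h)\ge\gamma\big[\tfrac23\Delta(i-1,h-1)+\tfrac13\Delta(i+1,h-1)\big]-\varepsilon.$$

Indeed, if $i$ is backed up in horizon $h$, it picks up both changes on the right. If it is not, both are at most $\varepsilon$.

Take $n/3<i\le2n/3$ and $h=i+2q$ with $1\le q\le n/18$. Unroll the inequality along the walk from $i$, stopping at the $q$-th slip or after $n/3$ steps. It is applied only at positions strictly between $1$ and $n$. The horizon minus the position falls by $2$ at each slip and is otherwise unchanged. At the $q$-th slip the two are equal, so $\Delta\ge1$ there. Hence

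$$\Delta(i,i+2q)\ge\tfrac12\gamma^{n/3}-\varepsilon n/3\ge\tfrac13-\tfrac16>0.$$

Each of these $n/3$ states is therefore backed up at least $n/18$ times.

*Sweeps.* Run the walk from $X_0=n$. Match $X_0$ with its last backup, match $X_1$ with its last backup before that one, and so on. Let $X_\nu$ be the first state that is terminal or has no match. Unrolling the backups shows that the final error at state $n$ is $\mathbb E[\gamma^\nu V^*(X_\nu)]$.

If $X_{2l}=X_{2l+2}$, the two matched backups belong to different sweeps. For each $l<n/3$, this equality has conditional probability at least $1/3$. Suppose there are at most $n/18$ sweeps. Then with probability at least $1/2$ we have $\nu\le2n/3$, in which case $X_\nu$ is non-terminal. The final error is thus at least $\tfrac12\gamma^{2n/3}n\ge n/6$. But $TV\le V+\varepsilon$ would force an error of at most $\varepsilon/(1-\gamma)=1/2$. □

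The domain is a single component, so the bound for sweeps also covers topological value iteration. Its only policy is not consistently improving, so the Dijkstra-like guarantee does not apply.

## 9. CONCLUSION

The horizon bound for RVI charges every state for the full length of an optimal trajectory. WVI charges only for the length of a setback, times a logarithm, and its backup count is always $O(L)$ as well. It uses ordinary backups and needs no prior knowledge of the setbacks.

Two questions remain open. We do not know whether the logarithm in Theorem 2 is necessary for an ordering chosen online. In addition, $K_\varepsilon$ is a maximum over states, so one slow region raises the bound everywhere. An ordering that charged each state only for the setbacks near it would be stronger.
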